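# A SEQUENTIAL FORMULA WITH EXACTLY NESTED MULTIPLIERS FOR THE SUBDIFFERENTIAL OF A CLASS OF MULTI-COMPOSED FUNCTIONS ON BANACH SPACES AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential formula of Laghdir, Dali and Moustaid for the subdifferential of $f+\varphi\circ\psi+g\circ h_1\circ\dots\circ h_p$ uses two multipliers in each intermediate space, which agree only in a weak-star limit. We show that one multiplier per space suffices, with exact subgradients still taken at points that converge in norm. If the intermediate spaces are finite-dimensional, the only additional assumption is that $\psi$ and $h_p$ have closed domains. In arbitrary Banach spaces it is enough to add that the scalarizations are lower semicontinuous and that each outer domain is a lower set or has an interior point. Examples show that these additional assumptions cannot be omitted. Two applications are given.

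*2020 Mathematics Subject Classification.* 90C46, 90C25, 49J52.

*Key words and phrases.* Sequential subdifferential, multi-composed functions, chain rule, sequential optimality conditions.

## 1. Introduction

Optimization problems whose objective is a composition of several convex mappings were studied by conjugate duality in [5, 14], with applications to fractional, entropy and location problems [5, 15]. The optimality conditions obtained in this way need a qualification condition. Sequential calculus avoids it by using limits of exact subgradients at nearby points. This calculus goes back to Thibault [12, 13] and Penot [10]. It was refined in [1, 7], and extended to $\varepsilon$-subdifferentials and vector problems in [3, 6, 9].

For the multi-composed function
$$\Phi=f+\varphi\circ\psi+g\circ h_1\circ\dots\circ h_p$$
on a Banach space, such a formula was proved by Laghdir, Dali and Moustaid [8, Theorem 4.6]. In each of the $p+1$ intermediate spaces it has two multipliers. One is produced by the outer mapping, the other is used to scalarize the inner mapping, and their difference tends to zero in the weak-star topology. The same kind of error term appears in [13] and [9]. To our knowledge, it has been removed only for a single composition with a continuous inner mapping on a reflexive space. This case, treated by Boţ, Csetnek and Wanka [1] (see also [13]), is the closest to the present work.

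The error term is not easy to remove. The Brøndsted–Rockafellar theorem makes a multiplier $y^*$ exact by changing it slightly in norm. If the inner mapping $h$ is unbounded near the reference point, this can change $y^*\circ h$ by a large amount. Moreover, the multipliers themselves are usually unbounded.

This paper has two goals. The first is to characterize $\partial\Phi(\bar x)$ through the exact recursion
$$y_1^*\in\partial g(y_1),\qquad y_{i+1}^*\in\partial(y_i^*\circ h_i)(y_{i+1})\quad(i=1,\dots,p),$$
at points converging in norm to the nominal ones. The $p+1$ intermediate weak-star limits of [8] disappear, together with the auxiliary epigraph points and the complementarity conditions. We prove this in the following situations.

- The hypotheses of [8] hold, the intermediate spaces are finite-dimensional, and $\operatorname{dom}\psi$ and $\operatorname{dom}h_p$ are closed. The cones and the initial Banach space are arbitrary. Without the closedness, only the two innermost multipliers need a correction, each in a fixed direction (Corollary 4.7).
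- The hypotheses of [8] hold in arbitrary Banach spaces, the scalarizations are lower semicontinuous, and each outer domain is a lower set or has an interior point. A relative interior version is also given (Theorem 4.4).
- The scalarizations are lower semicontinuous, the outer domains are lower sets, and the range inclusions of [8] are weakened to a boundedness condition that also holds for continuous mappings (Theorem 4.4).

The second goal is to show that restrictions of this kind are needed (Examples 4.8–4.10). In particular, our formula does not cover all the data admitted in [8], and it is false for some of them.

The proof replaces the outer functions by tangents, one at a time. All the resulting convex functions lie below one fixed function. Their lower bounds can therefore be tested on a finite set that is chosen before the multipliers.

Section 2 fixes the notation. Section 3 produces exact subgradients near approximate minimizers. Section 4 contains the main theorem and the examples. Section 5 treats a cone-constrained problem and a location problem.

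## 2. Notations, definitions and preliminaries

All spaces are real Banach spaces, and all cones contain the origin. The closed unit ball of a subspace $L$ is denoted by $B_L$. For a convex cone $K\subseteq Y$, we write $y\leqq_K y'$ if $y'-y\in K$, and we put
$$K^*=\{y^*\in Y^*:\langle y^*,y\rangle\ge0\ \text{ for all } y\in K\}.$$
A set $C\subseteq Y$ is a *lower set* if $C-K\subseteq C$. For a convex set $C$, let $V(C)$ be the closed linear span of $C-C$, and let $\operatorname{ri}C$ be the interior of $C$ in its closed affine hull. The indicator function and the normal cone of $C$ are $\delta_C$ and $N_C$.

We adjoin to $Y$ a greatest element $+\infty_Y$. Every scalar function on $Y$, including the zero functional, takes the value $+\infty$ there, and mappings send greatest elements to greatest elements. For $h:U\to Y\cup\{+\infty_Y\}$, put $\operatorname{dom}h=h^{-1}(Y)$. The mapping $h$ is *$K$-convex* if it satisfies the convexity inequality for $\leqq_K$. It is *epi closed* if
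$$\operatorname{epi}h=\{(u,y)\in U\times Y:h(u)\leqq_K y\}$$
is closed. Its *scalarizations* are the functions $y^*\circ h$ with $y^*\in K^*$. Each has domain $\operatorname{dom}h$, so if all are lower semicontinuous, then $\operatorname{dom}h$ is closed. A mapping between ordered spaces is *nondecreasing on its domain* if it preserves the order between points of its domain.

For a proper function $\gamma:Y\to\mathbb R\cup\{+\infty\}$, a point $y\in\operatorname{dom}\gamma$ and $\varepsilon\ge0$, set
$$\partial_\varepsilon\gamma(y)=\{y^*\in Y^*:\gamma(z)\ge\gamma(y)+\langle y^*,z-y\rangle-\varepsilon\ \text{ for all } z\in Y\},\qquad \partial\gamma=\partial_0\gamma.$$
The domain of the conjugate $\gamma^*$ is the set of slopes of the continuous affine minorants of $\gamma$.

If $y^*\in\partial\gamma(y)$, we call $T=\gamma(y)+\langle y^*,\cdot-y\rangle$ a *tangent* of $\gamma$ at $y$. Its *gap* at a point $\bar y\in\operatorname{dom}\gamma$ is
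$$\Delta=\gamma(\bar y)-T(\bar y)=\gamma(\bar y)-\gamma(y)-\langle y^*,\bar y-y\rangle\ge0.$$
Since $T\le\gamma$, we have
$$\gamma(z)-\gamma(\bar y)\ge\langle y^*,z-\bar y\rangle-\Delta\qquad(z\in Y).\tag{2.1}$$

A proper convex lower semicontinuous function is the supremum of its continuous affine minorants, and it is continuous on the interior of its domain. For these facts, and for the exact sum and affine chain rules at points of continuity, see [16]. We also use the following two results. The second is Thibault's form of the Brøndsted–Rockafellar theorem.

**Theorem 2.1** ([4]). *If finitely many real convex functions on a convex set have a nonnegative pointwise maximum, then some convex combination of them is nonnegative.*

**Theorem 2.2** ([13]). *Let $\gamma$ be proper, convex and lower semicontinuous on a Banach space, let $\varepsilon>0$, and let $a^*\in\partial_\varepsilon\gamma(\bar y)$. Then there are $y$ and $y^*\in\partial\gamma(y)$ such that $\|y-\bar y\|\le\sqrt\varepsilon$, $\|y^*-a^*\|\le\sqrt\varepsilon$, and the gap at $\bar y$ is at most $2\varepsilon$.*

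## 3. Sequential subdifferential calculus at approximate minimizers

The first lemma is a one-sided, finite form of the classical results on pointwise convergence of convex functions [11, Section 10]. It holds up to the boundary of the set.

**Lemma 3.1.** *Let $Q$ be a nonempty bounded convex set of finite dimension, let $\Theta:Q\to\mathbb R$ be convex, and let $\delta>0$. There is a finite set $S\subseteq Q$ with the following property. Every convex function $q:Q\to\mathbb R$ such that $q\le\Theta$ on $Q$ and $q\ge-\delta/4$ on $S$ satisfies $q\ge-\delta$ on $Q$.*

*Proof.* We may assume that $0\in\operatorname{ri}Q$. Let $L$ be the span of $Q$. Choose $\rho,M>0$ such that $\rho B_L\subseteq Q$ and $\Theta\le M$ on $\rho B_L$. Choose $\eta\in(0,1/2]$ with $\eta M\le\delta/4$. Let $S\subseteq Q$ be a finite set such that every point of $Q$ is within $\eta\rho$ of $S$.

If $x\in Q$, then $(1-\eta)x\in Q$. Hence some $s\in S$ has the form $s=(1-\eta)x+\eta w$ with $w\in\rho B_L$. Therefore
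$$-\delta/4\le q(s)\le(1-\eta)q(x)+\eta M,$$
and so $q(x)\ge-\delta$. □

The next lemma combines the usual minimax argument with Theorem 2.2. It is in the spirit of the multidirectional mean value inequality [2].

**Lemma 3.2.** *Let $\gamma$ be proper, convex and lower semicontinuous on $Y$, and let $Q$ be a weakly compact convex set. Let $k:Q\to\mathbb R\cup\{+\infty\}$ and $H:Q\to Y\cup\{+\infty_Y\}$ be such that $k+y^*\circ H$ is convex and lower semicontinuous for every $y^*\in\operatorname{dom}\gamma^*$. Let $\bar x\in Q$, $\bar y=H(\bar x)$ and $\varepsilon>0$, and assume that*
$$k(\bar x)+\gamma(\bar y)\le0,\qquad k+\gamma\circ H>-\varepsilon\ \text{ on } Q.$$
*Then $\gamma$ has a tangent $T$ at a point $y$ with $\|y-\bar y\|\le\sqrt\varepsilon$ such that*
$$k(x)+T(H(x))\ge-3\varepsilon-\sqrt\varepsilon\,\|H(x)-\bar y\|\qquad(x\in Q\cap\operatorname{dom}H).$$

*Proof.* As $a$ runs over the continuous affine minorants of $\gamma$, the sets $\{k+a\circ H>-\varepsilon\}$ form a weakly open cover of $Q$. Take a finite subcover, and apply Theorem 2.1 on the convex set $\operatorname{dom}k\cap\operatorname{dom}H$. This gives a single continuous affine minorant $a$ with $k+a\circ H\ge-\varepsilon$ on $Q$.

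At $\bar x$ we get $a(\bar y)\ge\gamma(\bar y)-\varepsilon$, so the slope of $a$ belongs to $\partial_\varepsilon\gamma(\bar y)$. Let $T$ be the tangent given by Theorem 2.2. Then $T(\bar y)\ge\gamma(\bar y)-2\varepsilon\ge a(\bar y)-2\varepsilon$. Hence
$$T(z)\ge a(z)-2\varepsilon-\sqrt\varepsilon\,\|z-\bar y\|\qquad(z\in Y).$$
It remains to put $z=H(x)$. □

**Lemma 3.3.** *Let $\gamma$ be a proper convex function on $Y$ with domain $C$. Suppose that either*

(i) *$\gamma$ is lower semicontinuous, or*

(ii) *$\operatorname{ri}C\ne\emptyset$ and the restriction of $\gamma$ to $C$ is lower semicontinuous.*

*Let $s_0,\dots,s_m\in C$, $k_0,\dots,k_m\in\mathbb R$, $R\ge\max_l\|s_l-s_0\|$ and $\varepsilon>0$. Assume that $k_0+\gamma(s_0)\le0$ and that*
$$\sum_l\lambda_lk_l+\gamma\Big(\sum_l\lambda_ls_l\Big)>-\varepsilon$$
*for all $\lambda$ in the unit simplex $\Lambda\subseteq\mathbb R^{m+1}$. Then $\gamma$ has a tangent $T$ at a point $y$ such that*
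$$\|y-s_0\|\le2\sqrt\varepsilon,\qquad k_l+T(s_l)\ge-3\varepsilon-R\sqrt\varepsilon\quad(l=0,\dots,m).$$
*In case* (ii), *$y$ can be taken in $\operatorname{ri}C$.*

*Proof.* Put $k(\lambda)=\sum\lambda_lk_l$ and $s(\lambda)=\sum\lambda_ls_l$. Case (i) is Lemma 3.2 with $Q=\Lambda$ and $H=s$.

In case (ii), let $A$ be the closed affine hull of $C$. The restriction of $\gamma$ to $A$ is continuous on $\operatorname{ri}C$, because it is finite, convex and lower semicontinuous on every closed ball of $A$ contained in $C$. Fix $c\in\operatorname{ri}C$ and put
$$s^\sigma(\lambda)=(1-\sigma)s(\lambda)+\sigma c.$$
This point lies in $\operatorname{ri}C$ for $0<\sigma<1$.

The function $(\lambda,\sigma)\mapsto k(\lambda)+\gamma(s^\sigma(\lambda))$ is lower semicontinuous on $\Lambda\times[0,1]$. By the compactness of $\Lambda$ and the convexity of $\gamma$, every small $\sigma>0$ satisfies
$$k+\gamma\circ s^\sigma>-\varepsilon\ \text{ on }\Lambda,\qquad k_0+\gamma((1-\sigma)s_0+\sigma c)\le\varepsilon/2.\tag{3.1}$$
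Fix such a $\sigma$, so small that also $\sigma\|c-s_0\|\le\sqrt\varepsilon/2$ and
$$\varepsilon+R\sqrt\varepsilon+\sigma(k_l+\gamma(c))\le(1-\sigma)(3\varepsilon+R\sqrt\varepsilon)\qquad(l=0,\dots,m).\tag{3.2}$$

Let $\hat\lambda$ minimize over $\Lambda$ the function
$$k(\lambda)+\gamma(s^\sigma(\lambda))+\sqrt\varepsilon\,\|s(\lambda)-s_0\|.$$
By (3.1), the minimum value lies in $(-\varepsilon,\varepsilon/2]$, and $\|s(\hat\lambda)-s_0\|\le\frac32\sqrt\varepsilon$. Thus $y=s^\sigma(\hat\lambda)$ satisfies $\|y-s_0\|\le2\sqrt\varepsilon$.

The function $\gamma|_A$ is continuous at $y$. The exact sum and chain rules, followed by the Hahn–Banach theorem, give a tangent $T$ of $\gamma$ at $y$ such that $\hat\lambda$ remains a minimizer when $\gamma$ is replaced by $T$. The minimum value is unchanged. Evaluating at the vertices of $\Lambda$ and using $T(c)\le\gamma(c)$, we obtain
$$k_l+(1-\sigma)T(s_l)+\sigma\gamma(c)+R\sqrt\varepsilon>-\varepsilon.$$
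Together with (3.2), this gives the conclusion. □

For sums we need the following quantitative form of the known sequential sum rule ([12], [8, Theorem 3.2]).

**Corollary 3.4.** *Let $f_1,\dots,f_m$ be proper, convex and lower semicontinuous on $X$, and finite at $\bar x$. Put $F=\sum f_i$. Let $L$ be a reflexive closed subspace of $X$, let $x^*\in X^*$ and $\varepsilon>0$, and assume that*
$$F(\bar x+d)-F(\bar x)-\langle x^*,d\rangle>-\varepsilon\qquad(d\in B_L).$$
*Then there are $x_i$ and $x_i^*\in\partial f_i(x_i)$ such that $\|x_i-\bar x\|\le\sqrt\varepsilon$, the gaps at $\bar x$ have sum at most $3\varepsilon$, and*
$$\Big|\Big\langle\sum_ix_i^*-x^*,d\Big\rangle\Big|\le3\varepsilon+\sqrt\varepsilon\qquad(d\in B_L).$$

*Proof.* Give $Y=X^m$ the maximum norm. Apply Lemma 3.2 with $Q=\bar x+B_L$ and
$$\gamma(x_1,\dots,x_m)=\sum f_i(x_i),\qquad H(x)=(x,\dots,x),\qquad k(x)=-F(\bar x)-\langle x^*,x-\bar x\rangle.$$
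If $\Delta\ge0$ is the sum of the gaps, the conclusion reads
$$\Big\langle\sum x_i^*-x^*,d\Big\rangle-\Delta\ge-3\varepsilon-\sqrt\varepsilon\,\|d\|\qquad(d\in B_L).$$
Use this at $0$, at $d$ and at $-d$. □

## 4. Exactly nested sequential formula for multi-composed convex functions in Banach spaces

Let $p\ge1$. Let $X,Y_0,\dots,Y_p$ be Banach spaces, let $K_i\subseteq Y_i$ be convex cones, and put $Y_{p+1}=X$. Throughout this section we assume the following.

- The functions $f$, $\varphi$, $g$, defined on $X$, $Y_0$, $Y_1$ respectively, are proper, convex and lower semicontinuous.
- The mapping $\psi:X\to Y_0\cup\{+\infty_{Y_0}\}$ is $K_0$-convex.
- The mapping $h_i:Y_{i+1}\to Y_i\cup\{+\infty_{Y_i}\}$ is $K_i$-convex for $i=1,\dots,p$.
- $\varphi,g,h_1,\dots,h_{p-1}$ are nondecreasing on their domains.
- $\bar x\in\operatorname{dom}\Phi$, where $\Phi=f+\varphi\circ\psi+g\circ h_1\circ\dots\circ h_p$.

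Set
$$H_0=\psi,\qquad H_i=h_i\circ\dots\circ h_p\ \ (1\le i\le p),\qquad H_{p+1}=\mathrm{id}_X,\qquad \bar y_i=H_i(\bar x),$$
and let $D=\operatorname{dom}f\cap\operatorname{dom}\psi\cap\operatorname{dom}h_p$. The *outer functions* on $Y_i$ are the members of
$$\mathcal G_0=\{\varphi\},\qquad\mathcal G_1=\{g\},\qquad\mathcal G_i=\{y^*\circ h_{i-1}:y^*\in K_{i-1}^*\}\quad(2\le i\le p).$$
The members of $\mathcal G_i$ have a common domain $C_i$, on which they are convex and nondecreasing. An index $i\in\{0,\dots,p\}$ is said to be

- of *type I* if $C_i$ is a lower set and the members of $\mathcal G_i$ are lower semicontinuous;
- of *type II* if $\operatorname{ri}C_i\neq\emptyset$, $K_i\subseteq V(C_i)$, and the members of $\mathcal G_i$ have lower semicontinuous restrictions to $C_i$.

The range inclusions assumed in [8] are
$$\psi(\operatorname{dom}\psi)\subseteq C_0,\qquad h_i(\operatorname{dom}h_i)\subseteq C_i\quad(i=1,\dots,p).\tag{4.1}$$
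We shall use the following conditions.

**(S)** The scalarizations of $\psi$ and of $h_p$ are lower semicontinuous.

**(A)** The inclusions (4.1) hold, and each index is of type I or of type II.

**(B)** Each index is of type I. Moreover, for each finite-dimensional subspace $L\subseteq X$ there is $r\in(0,1]$ such that, for $i=0,\dots,p$, the mapping $H_i$ is bounded on
$$N_i=\big((\bar x+rB_L)\cap D\cap\operatorname{dom}H_i\big)\setminus\operatorname{dom}\Phi.$$

**(B′)** Each index is of type I, and for some $r\in(0,1]$ every $H_i$ is bounded on $(\bar x+rB_X)\cap\operatorname{dom}H_i$.

**Remark 4.1.** Clearly (B′) implies (B). The boundedness in (B′) holds if $\psi$ and the $h_i$ are continuous on their domains. The boundedness in (B) also holds under (4.1), because then $D=\operatorname{dom}\Phi$ and the sets $N_i$ are empty.

These conditions do not ensure the existence of multipliers at the nominal points. For instance, they allow $\psi\equiv0$ and $\varphi(y)=-\sqrt{-y}$ on $(-\infty,0]$, for which $\partial\varphi(\bar y_0)=\emptyset$.

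Two lemmas prepare the main theorem.

**Lemma 4.2.** *Let $0\le i\le p$ and $\gamma\in\mathcal G_i$.*

(1) *Under* (A) *or* (B), *the mapping $H_i$ is $K_i$-convex and $\gamma\circ H_i$ is convex.*

(2) *Under* (B) *and* (S), *we have $\operatorname{dom}\gamma^*\subseteq K_i^*$. Moreover, $\gamma\circ H_i$ and the scalarizations of $H_i$ are lower semicontinuous.*

*Proof.* (1) The mappings $H_0$ and $H_p$ are cone-convex by assumption. Suppose that $H_i$ is $K_i$-convex, and let $x,x'$ satisfy $H_i(x),H_i(x')\in C_i$. For $0<\lambda<1$,
$$H_i(\lambda x+(1-\lambda)x')\leqq_{K_i}\lambda H_i(x)+(1-\lambda)H_i(x')\in C_i.$$
The left side also lies in $C_i$, by (4.1) or because $C_i$ is a lower set. Monotonicity and convexity on $C_i$ now show that $\gamma\circ H_i$ is convex. For $i\ge2$, they also show that $H_{i-1}=h_{i-1}\circ H_i$ is $K_{i-1}$-convex. Downward induction gives (1).

(2) Let $a$ be a continuous affine minorant of $\gamma$, and let $z\in K_i$. Then $a(\bar y_i-tz)\le\gamma(\bar y_i)$ for all $t>0$, so the slope of $a$ is nonnegative at $z$. Thus $\operatorname{dom}\gamma^*\subseteq K_i^*$.

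It follows that $\gamma\circ H_i=\sup_a a\circ H_i$ is lower semicontinuous whenever the scalarizations of $H_i$ are. By (S), this applies to $i=0$ and $i=p$. For $i\ge2$, the scalarizations of $H_{i-1}$ are exactly the functions $\gamma\circ H_i$ with $\gamma\in\mathcal G_i$. Downward induction gives (2). □

For $0\le n\le p+1$, a *chain of length $n$* is a family of pairs $(y_i,y_i^*)\in Y_i\times K_i^*$, $0\le i<n$, such that $y_i^*\in\partial\gamma_i(y_i)$, where
$$\gamma_0=\varphi,\qquad\gamma_1=g,\qquad\gamma_{i+1}=y_i^*\circ h_i\quad(i\ge1).$$
We write $T_i$ for the corresponding tangent of $\gamma_i$, and $\Delta_i$ for its gap at $\bar y_i$.

**Lemma 4.3.** *Assume either* (A), *or* (B) *and* (S). *Let $x^*\in\partial\Phi(\bar x)$, let $L\subseteq X$ be a finite-dimensional subspace, and let $\delta>0$. Then there is a chain of length $p+1$ such that*
$$\|y_i-\bar y_i\|\le\delta\quad(0\le i\le p),\qquad\Delta_0+\dots+\Delta_p\le\delta,$$
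*and such that $F=f+y_0^*\circ\psi+y_p^*\circ h_p$ satisfies*
$$F(\bar x+d)-F(\bar x)-\langle x^*,d\rangle\ge-\delta\qquad(d\in B_L).\tag{4.2}$$
*If $X$ is reflexive and* (B′) *and* (S) *hold, one may take $L=X$.*

*Proof.* Put
$$\Theta=\Phi-\Phi(\bar x)-\langle x^*,\cdot-\bar x\rangle,\qquad\ell=f-\Phi(\bar x)-\langle x^*,\cdot-\bar x\rangle.$$
To a chain of length $n$ we attach the function $q_n=\kappa_n+\gamma_n\circ H_n$, where
$$\kappa_0=\ell+g\circ H_1,\qquad\kappa_n=\ell+T_0\circ\psi+\sum_{i=1}^{n-1}T_i(0)\quad(n\ge1).$$
By Lemma 4.2, $\kappa_n$ and $q_n$ are convex. We have $q_0=\Theta$, and adding one pair to a chain of length $n$ gives
$$q_{n+1}=\kappa_n+T_n\circ H_n.$$
Consequently,
$$q_{n+1}\le q_n\le\Theta,\qquad q_{n+1}(\bar x)=-(\Delta_0+\dots+\Delta_n),\qquad\operatorname{dom}q_{n+1}\subseteq D\cap\operatorname{dom}H_n.\tag{4.3}$$

Fix $L$. We prove the following statement by induction on $n$.

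$(P_n)$ *For every $\delta>0$ there is a chain of length $n$ such that $\|y_i-\bar y_i\|\le\delta$ for $i<n$, and $q_n\ge-\delta$ on $\bar x+B_L$.*

The statement $(P_0)$ holds because $\Theta\ge0$. Assume $(P_n)$ for some $n\le p$, and let $\delta>0$.

*Step 1: the test points.* Under (B), take $r$ and $N_n$ from that condition. Under (A), put $r=1$ and $N_n=\emptyset$. Let $Q=(\bar x+rB_L)\cap\operatorname{dom}\Phi$. Apply Lemma 3.1 to $Q$, $\Theta$ and $r\delta$, and add $\bar x$ to the resulting finite set. This gives $S=\{\xi_0=\bar x,\xi_1,\dots,\xi_m\}$. The number
$$R=\sup\{\|H_n(x)-\bar y_n\|:x\in S\cup N_n\}$$
is finite. Neither $S$ nor $R$ depends on a chain. Choose $\varepsilon\in(0,\delta]$ such that
$$2\sqrt\varepsilon\le\delta,\qquad3\varepsilon+R\sqrt\varepsilon\le r\delta/4.$$

*Step 2: the next tangent.* Take a chain given by $(P_n)$ with $\varepsilon/2$ in place of $\delta$. Then $q_n>-\varepsilon$ on $\bar x+B_L$, and $q_n(\bar x)\le0$.

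Under (A), put $s_l=H_n(\xi_l)\in C_n$ and $k_l=\kappa_n(\xi_l)\in\mathbb R$. For $\lambda$ in the unit simplex, convexity and the monotonicity of $\gamma_n$ on $C_n$ give
$$\sum\lambda_lk_l+\gamma_n\Big(\sum\lambda_ls_l\Big)\ge q_n\Big(\sum\lambda_l\xi_l\Big)>-\varepsilon.$$
We apply Lemma 3.3 to $\gamma_n$, using case (i) if $n$ is of type I and case (ii) otherwise.

Under (B) and (S), we apply Lemma 3.2 on $\bar x+rB_L$, with $\gamma=\gamma_n$, $k=\kappa_n$ and $H=H_n$. Its hypotheses hold by Lemma 4.2.

In both cases we obtain a tangent $T_n$ of $\gamma_n$ at a point $y_n$, with slope $y_n^*$, such that
$$\|y_n-\bar y_n\|\le\delta,\qquad\kappa_n+T_n\circ H_n\ge-r\delta/4\ \text{ on } S\cup N_n.\tag{4.4}$$

Let $z\in K_n$. For small $t>0$ we have $y_n-tz\in C_n$, either because $C_n$ is a lower set, or because $y_n\in\operatorname{ri}C_n$ and $z\in V(C_n)$. Hence
$$-t\langle y_n^*,z\rangle\le\gamma_n(y_n-tz)-\gamma_n(y_n)\le0.$$
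Thus $y_n^*\in K_n^*$, and we have a chain of length $n+1$.

*Step 3: the lower bound.* The function $q_{n+1}$ is convex and lies below $\Theta$. By (4.4) and the choice of $S$, we have $q_{n+1}\ge-r\delta$ on $Q$. The same bound holds on $N_n$, by (4.4). At all other points of $\bar x+rB_L$ we have $q_{n+1}=+\infty$, by (4.3). Since $q_{n+1}(\bar x)\le0$, convexity gives
$$-r\delta\le q_{n+1}(\bar x+rd)\le r\,q_{n+1}(\bar x+d)\qquad(d\in B_L).$$
This proves $(P_{n+1})$.

Now take a chain given by $(P_{p+1})$. By (4.3), the sum of its gaps is $-q_{p+1}(\bar x)\le\delta$. The left side of (4.2) equals $q_{p+1}(\bar x+d)-q_{p+1}(\bar x)$, which is at least $-\delta$.

Finally, suppose that $X$ is reflexive and that (B′) and (S) hold. Repeat the induction with $L=X$, $S=\{\bar x\}$ and $N_n=(\bar x+rB_X)\cap\operatorname{dom}H_n$. Lemma 3.2 applies because the ball is weakly compact. Lemma 3.1 is not needed, since (4.4) already covers every point of $\bar x+rB_X$ at which $q_{n+1}$ is finite. □

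We can now prove the main theorem.

**Theorem 4.4.** *Assume* (S) *and one of* (A), (B). *Then $x^*\in\partial\Phi(\bar x)$ if and only if there are nets $(x_j,x_j^*)_{j\in J}$ and $(u_j,u_j^*)_{j\in J}$ in $X\times X^*$, and nets $(y_{i,j},y_{i,j}^*)_{j\in J}$ in $Y_i\times Y_i^*$ for $i=0,\dots,p+1$, with the following properties.*

(a) *For every $j\in J$,*
$$\begin{cases}x_j^*\in\partial f(x_j),\\ y_{0,j}^*\in\partial\varphi(y_{0,j}),\quad u_j^*\in\partial(y_{0,j}^*\circ\psi)(u_j),\\ y_{1,j}^*\in\partial g(y_{1,j}),\quad y_{i+1,j}^*\in\partial(y_{i,j}^*\circ h_i)(y_{i+1,j})\quad(i=1,\dots,p).\end{cases}$$

(b) *In norm, $x_j\to\bar x$, $u_j\to\bar x$, and $y_{i,j}\to\bar y_i$ for $i=0,\dots,p+1$.*

(c) *For each inclusion in* (a), *the gap at the corresponding limit point in* (b) *tends to $0$.*

(d) *In the weak-star topology, $x_j^*+u_j^*+y_{p+1,j}^*\to x^*$.*

*One can choose $y_{i,j}^*\in K_i^*$ for $i=0,\dots,p$. If $X$ is finite-dimensional, or if $X$ is reflexive and* (B′) *holds, the nets can be taken to be sequences, with norm convergence in* (d). *No reflexivity of $Y_0,\dots,Y_p$ is needed.*

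*Proof.* ($\Rightarrow$) Let $J$ be the set of pairs $(L,n)$, where $L$ is a finite-dimensional subspace of $X$ and $n\ge1$ is an integer. We direct $J$ by inclusion and by the usual order.

For $j=(L,n)$, Lemma 4.3 with $\delta=1/n$ gives the pairs $(y_{i,j},y_{i,j}^*)$ for $0\le i\le p$. By (S), the functions
$$f,\qquad y_{0,j}^*\circ\psi,\qquad y_{p,j}^*\circ h_p$$
are proper, convex and lower semicontinuous. By (4.2), Corollary 3.4 applies to them with $\varepsilon=2/n$. It gives the pairs $(x_j,x_j^*)$, $(u_j,u_j^*)$ and $(y_{p+1,j},y_{p+1,j}^*)$.

Property (a) holds by construction. All the distances in (b) are at most $\sqrt{2/n}$, and the sum of all the gaps is at most $7/n$. Moreover,
$$|\langle x_j^*+u_j^*+y_{p+1,j}^*-x^*,d\rangle|\le\big(6/n+\sqrt{2/n}\,\big)\|d\|\qquad(d\in L).$$
Every $d\in X$ eventually belongs to $L$, so (d) follows. In the two special cases we keep $L=X$, and obtain sequences with norm convergence.

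($\Leftarrow$) Let $x\in\operatorname{dom}\Phi$. Inequality (2.1) and property (c) give
$$\begin{aligned}
f(x)-f(\bar x)&\ge\langle x_j^*,x-\bar x\rangle-o(1),\\
\varphi(\psi(x))-\varphi(\bar y_0)&\ge\langle y_{0,j}^*,\psi(x)-\bar y_0\rangle-o(1),\\
\langle y_{0,j}^*,\psi(x)-\bar y_0\rangle&\ge\langle u_j^*,x-\bar x\rangle-o(1),\\
g(H_1(x))-g(\bar y_1)&\ge\langle y_{1,j}^*,H_1(x)-\bar y_1\rangle-o(1),\\
\langle y_{i,j}^*,H_i(x)-\bar y_i\rangle&\ge\langle y_{i+1,j}^*,H_{i+1}(x)-\bar y_{i+1}\rangle-o(1)\quad(1\le i\le p).
\end{aligned}\tag{4.5}$$
When these inequalities are added, the intermediate terms cancel, and
$$\Phi(x)-\Phi(\bar x)\ge\langle x_j^*+u_j^*+y_{p+1,j}^*,x-\bar x\rangle-o(1).$$
By (d), $x^*\in\partial\Phi(\bar x)$. □

**Remark 4.5.** A third kind of index may be admitted in (A). Let $Y_i$ be a Banach lattice with positive cone $K_i$. Suppose that $C_i\subseteq K_i$ contains the order interval $[0,y]$ for each $y\in C_i$, and that the members of $\mathcal G_i$ are lower semicontinuous.

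Compose the outer mapping defined on $Y_i$ with $y\mapsto y^+$. By (4.1), this leaves $\Phi$ unchanged, and the index becomes of type I. A tangent $T$ of $\gamma(\cdot^{\,+})$ at $y$ has slope in $K_i^*$, so $T(y^+)\ge T(y)=\gamma(y^+)$. Hence $T$ is a tangent of $\gamma$ at $y^+$, with the same gap, and $\|y^+-\bar y_i\|\le\|y-\bar y_i\|$.

For finite-dimensional intermediate spaces, the semicontinuity that we need can be derived from epi closedness.

**Lemma 4.6.** *Let $U$ be a Banach space, let $Y$ be finite-dimensional, and let $h:U\to Y\cup\{+\infty_Y\}$ be $K$-convex and epi closed, with nonempty domain. Let $y^*\in K^*$.*

(1) *If $y^*\in\operatorname{ri}K^*$, then $y^*\circ h$ is lower semicontinuous.*

(2) *If $U$ is finite-dimensional, then the restriction of $y^*\circ h$ to $\operatorname{dom}h$ is lower semicontinuous.*

(3) *If $\operatorname{dom}h$ is closed, then $y^*\circ h$ is lower semicontinuous.*

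*Proof.* (1) The cone $K$ is closed, being a translate of a section of $\operatorname{epi}h$. Put $N=K\cap(-K)$. If $d\in K$ and $\langle y^*,d\rangle=0$, then $d$ vanishes on all of $K^*$, because $y^*\in\operatorname{ri}K^*$. Hence $d\in N$. So $y^*$ is strictly positive on $K\setminus N$.

Write $Y=N\oplus Y'$. Let $u_n\to u$ with $\langle y^*,h(u_n)\rangle\le\alpha$, and let $v_n$ be the component of $h(u_n)$ in $Y'$. Then $(u_n,v_n)\in\operatorname{epi}h$ and $\langle y^*,v_n\rangle\le\alpha$.

Suppose that $(v_n)$ is unbounded. Along a subsequence, $\|v_n\|\to\infty$ and $v_n/\|v_n\|\to d\in Y'\setminus\{0\}$, with $\langle y^*,d\rangle\le0$. Fix $u_0\in\operatorname{dom}h$. The convex combinations of $(u_0,h(u_0))$ and $(u_n,v_n)$, with weight $1/\|v_n\|$ on the latter, converge to $(u_0,h(u_0)+d)$. Thus $d\in K\setminus N$, a contradiction.

So $(v_n)$ has a cluster point $v$. Then $(u,v)\in\operatorname{epi}h$, and $\langle y^*,h(u)\rangle\le\langle y^*,v\rangle\le\alpha$. This proves (1).

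For the other two parts, fix $e^*\in\operatorname{ri}K^*$, and put $\gamma=y^*\circ h$ and $\beta=e^*\circ h$. By (1), $\gamma+\tau\beta$ is lower semicontinuous for every $\tau>0$. Letting $\tau\to0$, we get
$$z_n\to z\in\operatorname{dom}h,\quad\sup_n\beta(z_n)<\infty\quad\Longrightarrow\quad\gamma(z)\le\liminf_n\gamma(z_n).\tag{4.6}$$
On a segment in $\operatorname{dom}h$, the convex function $\beta$ is bounded above. Hence $\gamma$ is lower semicontinuous on such a segment and, being convex, continuous on it.

(2) By [11, Theorem 7.5], the closure of $\gamma$ at a point $u$ is the limit of $\gamma$ along a segment from a point of $\operatorname{ri}(\operatorname{dom}h)$ to $u$. For $u\in\operatorname{dom}h$, this limit is $\gamma(u)$.

(3) Let $E=\operatorname{dom}h$, and let $u_n\to u$ with $\gamma(u_n)\le\alpha$. Then $u\in E$, and we may assume that $u=0$.

For each integer $m\ge2$, the function $v\mapsto\beta(v/m)$ is finite and lower semicontinuous on the complete metric space $E$. By Baire's theorem, it is locally bounded above on a dense open subset of $E$. By the same theorem, some $w\in E$ belongs to all these subsets. Put $\zeta(t)=\gamma(tw)$ for $0\le t\le1$.

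Fix $m$. Since $(u_n)$ is bounded, there is $\tau\in(0,1)$ such that $\beta$ is bounded above on the sequence
$$z_n=\frac{(1-\tau)w+\tau u_n}{m}=(1-s)\,tw+su_n,\qquad s=\frac\tau m,\quad t=\frac{1-\tau}{m-\tau}\le\frac1m.$$
By (4.6) and convexity, $\zeta((1-s)t)\le(1-s)\zeta(t)+s\alpha$. Since the slopes of $\zeta$ increase,
$$\zeta(t)-\zeta((1-s)t)\le st\,\frac{\zeta(1)-\zeta(t)}{1-t}.$$
These two inequalities give
$$\alpha\ge\frac{\zeta(t)-t\zeta(1)}{1-t}.$$
Let $m\to\infty$. Since $\zeta$ is continuous, $\alpha\ge\zeta(0)=\gamma(u)$. □

Apart from the dimension of the intermediate spaces, the general hypotheses of the next corollary are those of [8, Theorem 4.6].

**Corollary 4.7.** *Let $Y_0,\dots,Y_p$ be finite-dimensional. Assume* (4.1), *and assume that $\psi,h_1,\dots,h_p$ are epi closed. Put $P_i=K_i\cap V(C_i)$.*

(1) *If $\operatorname{dom}\psi$ and $\operatorname{dom}h_p$ are closed, then $x^*\in\partial\Phi(\bar x)$ if and only if there are nets satisfying* (a)–(d).

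(2) *Without this closedness, fix $e_0^*\in\operatorname{ri}P_0^*$ and $e_p^*\in\operatorname{ri}P_p^*$. The same equivalence holds if $y_{0,j}^*\circ\psi$ and $y_{p,j}^*\circ h_p$ are replaced in* (a) *and* (c) *by*
$$(y_{0,j}^*+\tau_je_0^*)\circ\psi\quad\text{and}\quad(y_{p,j}^*+\tau_je_p^*)\circ h_p,$$
*with an additional net of numbers $\tau_j>0$ tending to $0$.*

*In both cases one can choose $y_{i,j}^*\in P_i^*$ for $i=0,\dots,p$.*

*Proof.* By (4.1), the finite values of the mapping with target $Y_i$ lie in $C_i$, and so do their convex combinations. All their differences therefore lie in $V(C_i)$. Hence convexity and monotonicity persist when each $K_i$ is replaced by $P_i$. The new epigraphs are closed, since they are obtained from the old ones by requiring the last coordinate to lie in the affine hull of $C_i$.

After this replacement, every index is of type II, by Lemma 4.6(2). So (A) holds. In case (1), Lemma 4.6(3) gives (S), and Theorem 4.4 applies.

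For (2), put $\beta=e_0^*\circ\psi+e_p^*\circ h_p$. By Lemma 4.6(1), $\beta$ is proper, convex and lower semicontinuous. Hence $\beta\ge\beta(\bar x)-b$ on $\bar x+B_X$ for some $b\ge0$.

Let $x^*\in\partial\Phi(\bar x)$. Under (A), Lemma 4.3 does not require (S). Apply it with $\delta=1/n$, and put $\tau_j=1/n$ for $j=(L,n)$. Then $F+\tau_j\beta$ satisfies (4.2) with $(1+b)/n$ in place of $\delta$. It is the sum of $f$ and the two modified scalarizations, which are lower semicontinuous by Lemma 4.6(1). Corollary 3.4 with $\varepsilon=(2+b)/n$ completes the construction as before.

Conversely, the modification adds to the sum of the inequalities (4.5) only the term $\tau_j(\beta(x)-\beta(\bar x))$, which tends to $0$. □

We now show that the assumptions cannot be omitted. In the examples, $Y_1=\dots=Y_p=\{0\}$ and $g,h_1,\dots,h_p$ are zero. Thus $\Phi=f+\varphi\circ\psi$ and $y_{p+1,j}^*=0$. The reference point is $\bar x=0$.

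**Example 4.8** (condition (S)). Let $X=\mathbb R^2$, $Y_0=\mathbb R$, $K_0=\mathbb R_+$ and $\varphi=0$. Let $f$ be the indicator function of $\{(s,t):t\le0\}$. Put
$$\psi(s,t)=s^2/t\quad(t>0),\qquad\psi(0,0)=0,$$
and $\psi=+\infty$ elsewhere. The hypotheses of [8] and condition (A) hold. Also $\Phi=\delta_{\{0\}}$, so $\partial\Phi(0)=\mathbb R^2$.

In (a) we must have $y_{0,j}^*=0$. Every subgradient of $f$ and of $0\circ\psi=\delta_{\operatorname{dom}\psi}$ has first coordinate zero. Hence (d) fails for $x^*=(1,0)$. So (S) cannot be omitted from Theorem 4.4, nor the closedness from Corollary 4.7(1).

**Example 4.9** (the types of the indices). Let $X\ne\{0\}$, and let $Y_0$ be any infinite-dimensional Banach space. Write $Y_0=Y'\oplus\mathbb Re$, where $Y'$ is a closed hyperplane, and put $K_0=\mathbb R_+e$. Let $(b_n)$ be a normalized basic sequence in $Y'$. The operator $A\xi=\sum2^{-n}\xi_nb_n$ from $\ell_2$ to $Y'$ is bounded and injective. Define
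$$\varphi(A\xi+te)=\sum_{n\ge1}\xi_n/n\quad\text{if } t\ge\|\xi\|_2,$$
and $\varphi=+\infty$ elsewhere.

This function is sublinear and nondecreasing on its domain. It is also lower semicontinuous. Indeed, along a convergent sequence in its domain the vectors $\xi$ are bounded, so one can pass to a weak limit in $\ell_2$.

Let $f=0$ and $\psi(x)=\|x\|^2e$. The hypotheses of [8] and condition (S) hold, and $\Phi=0$.

Every subgradient $y^*$ of $\varphi$ satisfies $y^*\le\varphi$, so $\langle y^*,e\rangle\le0$. Suppose that $\langle y^*,e\rangle=0$. Testing at the points $\pm2^{-n}b_n+e$ gives $\langle y^*,b_n\rangle=2^n/n$ for all $n$, which is impossible. Thus $y^*\circ\psi$ is a negative multiple of $\|\cdot\|^2$, and it has no subgradient anywhere. No net satisfies (a), although $0\in\partial\Phi(0)$.

So the assumption on the types cannot be omitted, and Corollary 4.7(1) does not extend to any infinite-dimensional $Y_0$.

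**Example 4.10** (the boundedness in (B)). Let $X=\mathbb R^2$, $Y_0=\mathbb R^3$ and $f=0$. Let $K_0$ be the closed convex cone whose dual cone is
$$K_0^*=\{(a,b,c)\in\mathbb R_+^3:ab\ge c^2\}.$$
For $z\in\mathbb R^3$, put
$$\varphi(z)=\sup_{a>0}\Big\{az_1+\frac{z_2-1}{a}+z_3\Big\}.$$
This equals $z_3-2\sqrt{z_1(z_2-1)}$ if $z_1\le0$ and $z_2\le1$, and it is $+\infty$ otherwise. All the slopes in the supremum lie in $K_0^*$, so the index $0$ is of type I.

Let $\psi$ have the compact convex domain $\{(s,v):s^2\le v\le s\}$. Put $\psi(0,0)=0$ and, at the other points of the domain,
$$\psi(s,v)=s\,(t^2,\ t^{-4},\ -3t^{-1}),\qquad t=v/s\in(0,1].$$
The scalarization by $(a,b,c)\in K_0^*$ is $s\,\omega(v/s)$, where $\omega(t)=at^2+bt^{-4}-3ct^{-1}$. We have
$$\omega''(t)=2a+20bt^{-6}-6ct^{-3}\ge(2\sqrt{40}-6)\,ct^{-3}\ge0.$$
Also, $\omega$ is bounded below on $(0,1]$, since $b=0$ forces $c=0$. Hence all the scalarizations are convex and lower semicontinuous. So $\psi$ is $K_0$-convex and (S) holds. The first coordinate of $\psi$ is positive away from the origin, and therefore $\Phi=\delta_{\{0\}}$.

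Suppose that some nets satisfy (a)–(d). Near $0$, the function $\varphi$ has subgradients only where $z_1<0$. There the only one is $(a,1/a,1)$, with $a=\sqrt{(z_2-1)/z_1}$. Thus eventually $y_{0,j}^*=(a_j,1/a_j,1)$, with $a_j\to\infty$.

Put $t_j=a_j^{-1/3}$ and $w_j=(t_j,t_j^2)$. Then $w_j\to0$ and $\langle y_{0,j}^*,\psi(w_j)\rangle=1+1-3=-1$. On the other hand, (2.1), (c) and (d) give
$$\langle y_{0,j}^*,\psi(w_j)\rangle\ge\langle u_j^*,w_j\rangle-o(1)\to0,$$
a contradiction. So no element of $\partial\Phi(0)=\mathbb R^2$ satisfies (a)–(d).

**Remark 4.11.** Suppose that $\psi$ and the $h_i$ are continuous on their domains. Attach to the nets of Theorem 4.4 the graph points $(u_j,\psi(u_j))$ and $(y_{i+1,j},h_i(y_{i+1,j}))$. Up to the sign convention for the multipliers, they then satisfy all the conditions of [8, Theorem 4.6], and the $p+1$ intermediate weak-star limits there become identities.

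Without continuity, convergent epigraph points cannot always be combined with (a). Restrict $\psi$ in Example 4.8 to $\{t\ge s^2\}$, so that Theorem 4.4 applies. For $x^*=(1,0)$, the points $u_j$ must eventually be nonzero points of the parabola $t=s^2$. There $\psi(u_j)=1$, whereas $\psi(0)=0$.

## 5. Applications

We apply the preceding results to a cone-constrained problem and to a location problem.

### 5.1. Sequential optimality conditions for a multi-composed problem with geometric and cone constraints

Consider the problem
$$(P)\qquad\inf\{(g\circ h_1\circ\dots\circ h_p)(x):x\in\Omega,\ \psi(x)\in-K_0\},$$
where

- $\Omega\subseteq X$ is closed and convex, and $K_0$ is closed;
- $g$ is proper, convex and lower semicontinuous;
- $\psi,h_1,\dots,h_p$ are cone-convex, have closed domains, and are continuous on these domains;
- $g,h_1,\dots,h_{p-1}$ are nondecreasing on their domains, which are lower sets.

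In [8, Theorem 5.1] it is assumed that $\psi(\operatorname{dom}\psi)\subseteq-K_0$, so that every point of $\operatorname{dom}\psi$ satisfies the cone constraint. Under the hypotheses above, that assumption is not needed.

**Theorem 5.1.** *Let $\bar x$ be feasible for $(P)$, with finite objective value. Then $\bar x$ is optimal if and only if there are nets satisfying*
$$\begin{cases}x_j^*\in N_\Omega(x_j),\quad\lambda_j\in K_0^*,\quad u_j^*\in\partial(\lambda_j\circ\psi)(u_j),\\ y_{1,j}^*\in\partial g(y_{1,j}),\quad y_{i+1,j}^*\in\partial(y_{i,j}^*\circ h_i)(y_{i+1,j})\quad(i=1,\dots,p),\end{cases}$$
*such that $x_j\to\bar x$, $u_j\to\bar x$ and $y_{i,j}\to\bar y_i$ $(1\le i\le p+1)$ in norm, the corresponding gaps tend to $0$, and*
$$\langle\lambda_j,\psi(\bar x)\rangle\to0,\qquad x_j^*+u_j^*+y_{p+1,j}^*\to0\ \text{ weak-star}.$$
*If $X$ is reflexive, one can use sequences and norm convergence.*

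*Proof.* Take $f=\delta_\Omega$ and $\varphi=\delta_{-K_0}$. Then (S) and (B′) hold, and $\bar x$ is optimal exactly when $0\in\partial\Phi(\bar x)$. In that case Theorem 4.4 gives the nets, with $\lambda_j=y_{0,j}^*$. Indeed, $\lambda_j\in N_{-K_0}(y_{0,j})$ implies that $\lambda_j\in K_0^*$ and $\langle\lambda_j,y_{0,j}\rangle=0$, so the gap of this inclusion is $-\langle\lambda_j,\psi(\bar x)\rangle$.

Conversely, let $x\in\operatorname{dom}\Phi$. Then $\langle\lambda_j,\psi(x)-\psi(\bar x)\rangle\le o(1)$, which is the second inequality of (4.5). The others hold as before, and their sum gives $\Phi(x)\ge\Phi(\bar x)$ in the limit. □

### 5.2. Sequential optimality conditions for a location problem with extended-valued gauges

Let $\Omega,U_1,\dots,U_m$ be closed convex subsets of a Banach space $X$, with $0\in U_k$ for all $k$. Given $a_1,\dots,a_m\in X$, put
$$d_k(x)=\inf\{t>0:x-a_k\in tU_k\}\in[0,+\infty],$$
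and consider
$$(LP)\qquad\inf_{x\in\Omega}\ \max_{1\le k\le m}d_k(x).$$
Problems of this kind are studied in [15] and in [8, Section 5.2]. Unlike [8], we assume neither that $X$ is reflexive nor that $0\in\operatorname{int}U_k$. Some directions of travel may therefore be forbidden.

**Theorem 5.2.** *Let $\bar x\in\Omega$ have finite objective value. Let $\Lambda(\bar x)$ be the set of probability vectors supported on the indices $k$ for which $d_k(\bar x)$ is maximal. Then $\bar x$ solves $(LP)$ if and only if there are nets $\lambda_j\in\Lambda(\bar x)$, $\tau_j>0$ and*
$$x_j^*\in N_\Omega(x_j),\qquad v_j^*\in\partial\Big(\sum_{k=1}^m(\lambda_{k,j}+\tau_j)\,d_k\Big)(v_j),$$
*such that $\tau_j\to0$, $x_j\to\bar x$ and $v_j\to\bar x$ in norm, the two gaps at $\bar x$ tend to $0$, and $x_j^*+v_j^*\to0$ weak-star.*

*Proof.* Take $p=1$, $Y_0=\{0\}$, $\varphi=0$, $\psi=0$ and $f=\delta_\Omega$. Let $Y_1=\mathbb R^m$, $K_1=\mathbb R_+^m$ and $g(z)=\max_kz_k$. Put $h_1=(d_1,\dots,d_m)$ on $\bigcap_k\operatorname{dom}d_k$, and $h_1=+\infty_{Y_1}$ elsewhere. The functions $d_k$ are convex and lower semicontinuous, so $h_1$ is $K_1$-convex and epi closed. Apply Corollary 4.7(2) with $x^*=0$ and $e_1^*=(1,\dots,1)$.

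For $z$ near $\bar y_1$ we have $\partial g(z)\subseteq\partial g(\bar y_1)=\Lambda(\bar x)$. This gives necessity, with $\lambda_j=y_{1,j}^*$, after passing to a tail of the net. For sufficiency, take $y_{1,j}=\bar y_1$ and $y_{1,j}^*=\lambda_j$. □
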